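# GAUSSIAN GIBBS CLASSIFIERS WITH UNEVENLY SPACED LABELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zalesky showed that the Gaussian Gibbs classifier of $n$ observations can be evaluated exactly for an arbitrary set of $k$ labels in $\{0,\dots,L\}$. We study how far the dependence of the running time on the labels can be reduced.

Let the observations form a chain with unit data weights and a fixed rational prior weight $\beta>0$. Put $\tau=2+1/\beta$ and $\gamma=1/\log_2(\tau+\sqrt{\tau^2-4})$. Under the Strong Exponential Time Hypothesis, no algorithm beats the time $n\min\{k,L^\gamma\}$ by a polynomial factor. For $\beta<1/2$ and labels stored in a sorted array, we give an exact algorithm with running time $O(nL^{\gamma+\varepsilon})$, so the bound is sharp in this range. The exponent $\gamma$ of this algorithm is optimal without any hypothesis.

Conditional lower bounds $(nk)^{1-o(1)}$ are also proved for the square lattice and for the completely connected graph with equal weights.

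## 1. Introduction

Zalesky [1] reduced the exact evaluation of exponential and Gaussian Gibbs classifiers to minimal cuts. In his models the labels form an arbitrary finite set of numbers and need not be equally spaced. His bounds are $O(kn^3)$ for the exponential classifier and $O((kn)^3)$ for the Gaussian one, and he reports times of order $nk$ in applications. A related construction for convex priors is due to Ishikawa [2].

In two cases the number of labels is known to matter very little. For the exponential prior, the nested cuts can be found by parametric flow or by bisection [3, 4]. On a chain this takes time $O(n\log k)$ for any spacing; see [5] for further results. For the Gaussian prior with equally spaced labels, the time is polynomial in $n$ and $\log L$ [6].

For the Gaussian prior with arbitrary labels, the best worst-case bound known to us, even on a chain, is $O(nk)$. It comes from dynamic programming with distance transforms [7, 8]. Backurs and Tzamos [9] proved conditional lower bounds for the Viterbi problem, but they encode hard instances in tables of transition and emission probabilities. The present model has no such tables. Its energy is a well conditioned convex quadratic function, and its input is just two lists of integers.

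We prove that, under the Strong Exponential Time Hypothesis (SETH), the bound $nk$ cannot be improved by a polynomial factor on a chain, however small the fixed weight $\beta$ is. The hard label sets have about $L^\gamma$ elements, where $\gamma<1$ is an explicit function of $\beta$. For $\beta<1/2$ we show that denser label sets are no harder. The exponent of the running time is thus determined for all polynomial relations between $n$, $k$, and $L$. For example, $\gamma\approx0.307$ if $\beta=1/3$.

For $\beta\ge1/2$ our lower bound is sharp in terms of $n$ and $k$, but we do not determine the best dependence on $L$. The square lattice and the completely connected graph are treated in Section 4.

Our reductions use the splitting of a formula due to Williams [10]. They rest on a family of almost optimal labelings whose size doubles at each vertex. A similar doubling under weak interaction occurs in the billiard examples of Burago and Ivanov [11]. The algorithm is a form of coarse-to-fine dynamic programming [12], and the main work is to bound the number of labels that it retains.

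## 2. Description of the models

Let $Z_L=\{0,\dots,L\}$, $L\ge2$. Let $\mathcal M\subset Z_L$ be a set of $k$ labels and let $\mathbf f\in Z_L^n$ be the vector of features. For a graph with vertices $1,\dots,n$ and edge set $E$, the Gaussian classifier $\widehat{\mathbf m}$ is any minimizer of

$$U(\mathbf x)=\sum_i(f_i-x_i)^2+\beta\sum_{\{i,j\}\in E}(x_i-x_j)^2,\qquad \mathbf x\in\mathcal M^n. \tag{1}$$

This is a special case of the Gaussian model of [1], so our lower bounds apply to that model. Until Section 4 the graph is the chain with edges $\{i,i+1\}$. The rational number $\beta>0$ is fixed, and constants may depend on it. Put

$$\tau=2+\frac1\beta,\qquad \mu=\frac{\tau+\sqrt{\tau^2-4}}2,\qquad \gamma=\frac1{\log_2(2\mu)}. \tag{2}$$

Thus $\mu+\mu^{-1}=\tau$.

We use a random access machine with words of $O(\log nL)$ bits. The labels are stored in a sorted array, which an algorithm need not read in full. All lower bounds allow randomized algorithms with bounded error.

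We use SETH for such algorithms through the following consequence of the sparsification lemma [13]: *for every $\delta>0$ there is $C$ such that satisfiability of CNF formulas with $\nu$ variables and at most $C\nu$ clauses cannot be decided in time $O(2^{(1-\delta)\nu})$.*

Suppose that each $x_i$ is restricted to a nonempty sorted set $S_i\subset Z_L$, and put

$$V_i(c)=\min\Big\{U(\mathbf x):\mathbf x\in\prod_jS_j,\ x_i=c\Big\},\qquad c\in S_i. \tag{3}$$

On a chain, all these values and a minimizer can be found in time $O(\sum_i|S_i|)$. Indeed, each step of forward or backward dynamic programming asks for the row minima of a Monge matrix, and these take time linear in the number of rows and columns [7].

## 3. Complexity of the classifier on a chain

**Lower bounds.** Consider the form

$$Q(\mathbf u)=\tau\sum_{j=1}^su_j^2-2\sum_{j=1}^{s-1}u_ju_{j+1}\ \ge\ (\tau-2)\sum_{j=1}^su_j^2 .$$

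We construct $2^r$ integer vectors of almost equal energy. Each of the first $r$ coordinates makes a binary choice, and every later coordinate records all these choices. The rounding error made at one choice is compensated at the next.

**Proposition 1.** *Let $1\le r<s$. In time $2^rs^{O(1)}$ one can compute a number $W\ge1$ and vectors $\mathbf u^\omega\in\mathbb Z^s$, $\omega\in\{-1,1\}^r$, with the following properties, where $P_j=\{u_j^\omega:\omega\in\{-1,1\}^r\}$.*

(i) *$Q(\mathbf u^\omega)\le W$ for all $\omega$, and $\sqrt W=O\big(s(2\mu)^r\mu^{2(s-r)}\big)$.*

(ii) *The number $u_j^\omega$ depends only on the prefix of $\omega$ of length $\min\{j,r\}$, and it strictly increases with this prefix in the lexicographic order.*

(iii) *If $\mathbf u\in P_1\times\dots\times P_s$ and $Q(\mathbf u)\le W$, then $\mathbf u=\mathbf u^\omega$ for some $\omega$.*

*Proof.* Let $h_{s+1}=0$, $h_s=1$, and $h_{j-1}=\tau h_j-h_{j+1}$. Then $h_j=O(\mu^{s-j})$, and $1\le h_j<h_{j-1}\le\tau h_j$ for $1\le j\le s$. The numbers $c_j=h_{j-1}h_j\ge1$ decrease. With $v_j=u_j/h_j$ and $v_0=0$, comparison of coefficients gives

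$$Q(\mathbf u)=\sum_{j=1}^sc_j(v_j-v_{j-1})^2. \tag{4}$$

Put $G=16\tau sh_{r-1}$ and, for $j\le r$,

$$\delta_j=2^{r-j}G,\qquad W_j=\sum_{i\le j}c_i\delta_i^2,\qquad W=W_r+\tau s.$$

Fix $\omega$. For $j=1,\dots,r$ in turn, consider the integers $u_j$ for which the first $j$ terms of (4) sum to at most $W_j$. Choose the largest one if $\omega_j=1$ and the smallest one otherwise. Write the resulting sum as $W_j-e_j$, and let $e_0=0$. The condition on $u_j$ is

$$|v_j-v_{j-1}|\le a_j,\qquad a_j=(\delta_j^2+e_{j-1}/c_j)^{1/2}.$$

Since $v_j$ runs over a grid of mesh $1/h_j\le1\le a_j$, the choice is possible, and

$$a_j-1/h_j<\omega_j(v_j-v_{j-1})\le a_j,\qquad 0\le e_j\le2h_{j-1}a_j.$$

We claim that $\delta_j\le a_j\le\delta_j+4\tau\le2\delta_j$. We have $a_1=\delta_1$, and if the claim holds for some $j<r$, then

$$0\le a_{j+1}-\delta_{j+1}\le\frac{e_j}{2c_{j+1}\delta_{j+1}}\le\frac{4h_{j-1}}{h_jh_{j+1}}\le4\tau .$$

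For $j>r$ put $u_j=\lfloor h_jv_{j-1}\rfloor$. The $j$th term of (4) is then at most $\tau$. This defines $\mathbf u^\omega$ and shows that $Q(\mathbf u^\omega)\le W$. Since $\sqrt W=O(h_02^rG)$, statement (i) follows. Each choice can be made by bisection with rational numbers of $s^{O(1)}$ bits.

Let $p_j^\omega=\sum_{i\le\min\{j,r\}}\omega_i\delta_i$. The estimates above give

$$|v_j^\omega-p_j^\omega|\le4\tau s\le G/4. \tag{5}$$

The values $p_j^\omega$ for different prefixes are ordered lexicographically and differ by at least $2G$. This proves (ii).

Now let $\mathbf u\in\prod P_j$ differ from all $\mathbf u^\omega$. Let $j$ be the first index such that $(u_1,\dots,u_j)$ begins none of these vectors. Choose $\mathbf u^\omega$ beginning with $(u_1,\dots,u_{j-1})$, and write $u_j=u_j^{\omega'}$.

Suppose that $j\le r$. Then $p_j^{\omega'}-p_{j-1}^\omega$ is an odd multiple of $\delta_j$. It is not $\pm\delta_j$, since these values correspond to the two continuations of the prefix. By (5), $|v_j-v_{j-1}|\ge\frac52\delta_j$. The first $j-1$ terms of (4) sum to $W_j-c_ja_j^2\ge W_j-4c_j\delta_j^2$. Hence

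$$Q(\mathbf u)\ge W_j+\tfrac94c_j\delta_j^2>W_j+\tfrac13c_j\delta_j^2+\tau s\ge W.$$

If $j>r$, then $\omega'\ne\omega$, and (5) gives $|v_j-v_{j-1}|\ge G$. Since $e_r\le4h_{r-1}G\le G^2/8$, we get $Q(\mathbf u)\ge W_r-e_r+G^2>W$. This proves (iii). □

We next place many copies of this family in one chain with a common label set. Let $B_1,\dots,B_q$ be sets, called *blocks*, each contained in some $P_j$. A *test* is a sequence $(i_1,\dots,i_s)$ with $B_{i_j}\subset P_j$. It is *positive* if $B_{i_1}\times\dots\times B_{i_s}$ contains some $\mathbf u^\omega$.

**Lemma 2.** *For any $N$ tests and any $n>N(s+1)$, there is an instance on the chain of length $n$ with $k=1+\sum_i|B_i|$ and $L=O(q\sqrt W)$ such that the outcomes of all tests can be read from any minimizer.*

*Proof.* Let $Z$ be the least multiple of the denominator of $\beta$ that exceeds $2\sqrt{W/(\tau-2)}$. Then $Q(\mathbf u)\le W$ implies $|u_j|<Z/2$ for all $j$. Put

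$$\mathcal M=\{0\}\cup\bigcup_{i=1}^q(iZ+B_i).$$

Give each test its own $s$ consecutive vertices, preceded and followed by vertices belonging to no test. Every vertex belonging to no test receives the feature $-4\beta(q+1)Z$. Whatever the other labels are, $U$ strictly increases with the label of such a vertex. Every minimizer therefore gives it the label $0$.

For a test $(i_1,\dots,i_s)$, put $y_j=i_jZ$ and $y_0=y_{s+1}=0$. Give its vertices the integer features

$$f_j=\beta(\tau y_j-y_{j-1}-y_{j+1}).$$

The terms of $U$ involving these vertices sum to $\beta Q(\mathbf x-\mathbf y)+\text{const}$. A minimizer of $U$ thus minimizes $Q(\mathbf x-\mathbf y)$ separately on each test. If this minimum is at most $W$, then $|x_j-y_j|<Z/2$, whence $x_j-y_j\in B_{i_j}$. The test is then positive by Proposition 1(iii). The converse follows from Proposition 1(i).

Finally, add a common integer of order $qZ$ to all features and labels to make them nonnegative. □

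**Theorem 3.** *Let $\beta>0$ be rational and let $\alpha,\varepsilon>0$. Under SETH, no algorithm evaluates $\widehat{\mathbf m}$ in time $O(n^{1+\alpha-\varepsilon})$ on all chains with $k\le n^\alpha$ and $L\le n^{\alpha/\gamma}$.*

*Proof.* Take a formula with $\nu$ variables and at most $C\nu$ clauses. Put

$$r=\lfloor\alpha\nu/(1+\alpha)\rfloor,\qquad g=\lceil\sqrt{C\nu}\rceil,\qquad s=r+g.$$

Identify the assignments of the first $r$ variables with the vectors $\omega$. Divide the clauses into groups numbered $r+1,\dots,s$, each with at most $g$ clauses. As blocks take $P_1,\dots,P_r$ and, for each subset $F$ of each group $j$, the set

$$P_{j,F}=\{u_j^\omega:\omega\text{ satisfies every clause of }F\}.$$

For each assignment of the other $\nu-r$ variables, let $F_j$ be the set of clauses of group $j$ that it does not satisfy. Form the test with blocks

$$P_1,\dots,P_r,\ P_{r+1,F_{r+1}},\dots,P_{s,F_s}.$$

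By Proposition 1(ii), this test is positive exactly when the assignment extends to a satisfying one.

There are at most $r+g2^g$ blocks. Lemma 2 gives an instance with

$$k\le2^{r+O(\sqrt\nu)},\qquad L\le2^{r/\gamma+O(\sqrt\nu)}.$$

We can choose $n=2^{\nu/(1+\alpha)+O(\sqrt\nu)}$ so that all tests fit, $k\le n^\alpha$, and $L\le n^{\alpha/\gamma}$. Constructing the instance and reading the outcomes take time $2^{\max\{r,\nu-r\}+O(\sqrt\nu)}$. The supposed algorithm takes time $2^{(1-\varepsilon/(1+\alpha))\nu+O(\sqrt\nu)}$. The total is $O(2^{(1-\delta)\nu})$ with $\delta>0$ independent of $C$, contrary to SETH. □

*Remark 1.* Taking $\alpha$ small excludes the time $k^{O(1)}+O(nk^{1-\varepsilon})$ under SETH. Thus polynomial preprocessing of the label set does not help.

The same construction gives a bound that needs no hypothesis.

**Theorem 4.** *Let $\beta>0$ be rational. For infinitely many $k$ there is a family of instances on a chain, with $n=O(\log k)$ and $k=\Omega(L^\gamma/\log^2L)$, on which every algorithm for $\widehat{\mathbf m}$ reads $\Omega(k)$ labels in the worst case.*

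*Proof.* Let $s=r+2$ and let $\xi:\{-1,1\}^{r-1}\to\{-1,1\}$ be an unknown function. Apply Lemma 2 to the single test with blocks

$$P_1,\dots,P_r,\qquad \{u_{r+1}^{(\omega',1)}\}_{\omega'},\qquad\{u_{r+2}^{(\omega',\xi(\omega'))}\}_{\omega'}.$$

Here $n=r+4$, $k=3\cdot2^r-1$, and $L=O(r^2(2\mu)^r)$. The features do not depend on $\xi$. By Proposition 1(ii), each entry of the sorted array depends on at most one value of $\xi$. The test is positive exactly when $\xi$ takes the value $1$. The algorithm therefore computes the disjunction of $2^{r-1}$ bits, which requires $\Omega(2^r)$ queries even with bounded error. □

**Evaluation of $\widehat{\mathbf m}$.** For the rest of this section let $\beta<1/2$. Then $\tau>4$ and $\theta=2/\tau<1/2$.

Extend vectors on a chain of length $n$ to $\mathbb Z$ by the rules $x_{1-i}=x_i$ and $x_{i+2n}=x_i$. Put

$$z_i(\mathbf x)=(f_i/\beta+x_{i-1}+x_{i+1})/\tau.$$

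If $\mathbf x'$ is obtained from $\mathbf x$ by replacing $x_i$ with $c$, then

$$U(\mathbf x')-U(\mathbf x)\le(1+2\beta)\big[(c-z_i(\mathbf x))^2-(x_i-z_i(\mathbf x))^2\big]. \tag{6}$$

Equality holds at inner vertices. At an end, the right side has an extra term $\beta(c-x_i)^2$ for each missing neighbor. In particular, every coordinate $x_i$ of a minimizer is a label nearest to $z_i(\mathbf x)$.

For any features $(f_i)_{i\in\mathbb Z}$, call a coordinatewise ordered sequence $\mathbf x^0\le\dots\le\mathbf x^K$ in $Z_L^{\mathbb Z}$ *stable* if

$$|x_i^t-z_i(\mathbf x^t)|\le|x_i^{t'}-z_i(\mathbf x^t)|\qquad\text{for all }i,t,t'.$$

For any value $c$ taken by a stable sequence at the vertex $i$, we have

$$2z_i(\mathbf x^t)\le x_i^t+c\ \text{ if }c>x_i^t,\qquad 2z_i(\mathbf x^t)\ge x_i^t+c\ \text{ if }c<x_i^t. \tag{7}$$

Let $t<t'$ and $\mathbf d=\mathbf x^{t'}-\mathbf x^t$. Since $z_i(\mathbf x^{t'})-z_i(\mathbf x^t)=(d_{i-1}+d_{i+1})/\tau$, we obtain

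$$d_i\le\theta(d_{i-1}+d_{i+1}) \tag{8}$$

whenever $d_i=0$ or the sequence takes a value at $i$ strictly between $x_i^t$ and $x_i^{t'}$. Call the vertex $i$ *regular* if (8) holds for all $t<t'$. Subsequences inherit both stability and regularity.

The next result shows that the doubling in Proposition 1 is essentially the most economical one.

**Proposition 5.** *Let $\beta<1/2$ and $\varepsilon>0$. A stable sequence takes $O(L^{\gamma+\varepsilon})$ different values at each vertex. The constant depends only on $\beta$ and $\varepsilon$.*

*Proof.* Define $\kappa\in(0,1)$ by $\theta(\kappa+\kappa^{-1})=1$. Fix $r\ge1$, put

$$w=(4r+1)2^r,\qquad g=(2\mu)^r/3>1,$$

and choose $\ell$ with $\kappa^\ell g\le1-\kappa$. For $h>0$, let $A(h)$ be the largest $K$ for which there is a stable sequence $\mathbf x^0,\dots,\mathbf x^K$, with any features, such that the vertices $-\ell,\dots,-1$ are regular and $x_0^{t+1}-x_0^t\ge h$ for all $t$. Clearly $A(h)\le L/h$.

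It suffices to bound $A(1)$. Indeed, given a stable sequence, keep one term for each value at vertex $0$. At each of the vertices $-\ell,\dots,-1$, number the values in increasing order. Then keep the terms with the most frequent pattern of parities of these numbers. By the criterion for (8), the $\ell$ vertices become regular. So the number of values at vertex $0$ is at most $2^\ell(A(1)+1)$, and other vertices are handled by translation.

Take a sequence attaining $A(h)$ and form $\lfloor A(h)/w\rfloor$ consecutive windows of $w$ steps. Call a window *exceptional* if the coordinate $-\ell-1$ grows by at least $gh$ over it, and *ordinary* otherwise.

The first terms of the exceptional windows, followed by the last term of the last one, form a subsequence. After the reflection $i\mapsto-\ell-1-i$, it satisfies the conditions defining $A(gh)$. Hence there are at most $A(gh)$ exceptional windows.

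Consider an ordinary window, and number its terms $0,\dots,w$. Let $\mathbf d=\mathbf x^{t'}-\mathbf x^t$, where $0\le t<t'\le w$. The function

$$j\mapsto d_j-\kappa^{-j}d_0-\kappa^{j+\ell+1}d_{-\ell-1}$$

is nonpositive at $j=-\ell-1$ and $j=0$, and it satisfies (8) in between. Since $2\theta<1$, it has no positive maximum there. Taking $j=-1$ gives

$$d_{-1}\le\kappa d_0+\kappa^\ell gh\le d_0. \tag{9}$$

We claim that, within this window,

$$t'-t\ge2^j\quad\Longrightarrow\quad 0<d_0\le d_1\le\dots\le d_j. \tag{10}$$

This is clear for $j=0$. Assume it for $j$, and let $t'-t\ge2^{j+1}$. Then $x_j^t<x_j^{t+2^j}<x_j^{t'}$, so (8) holds at $j$. Also $d_{j-1}\le d_j$, by (9) or by the assumption. Thus $d_j\le(d_j+d_{j+1})/2$, which proves the claim.

Now consider the increments over nested parts of the window,

$$\mathbf D^q=\mathbf x^{w-q2^r}-\mathbf x^{q2^r},\qquad q=0,\dots,2r.$$

By (10), each coordinate $0\le j\le r$ strictly increases over any $2^r$ steps. Therefore (7) gives, for $q\ge1$,

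$$z_j(\mathbf x^{(q-1)2^r})\le x_j^{q2^r},\qquad z_j(\mathbf x^{w-(q-1)2^r})\ge x_j^{w-q2^r}.$$

Subtracting, we get

$$\tau D_j^q\le D_{j-1}^{q-1}+D_{j+1}^{q-1}. \tag{11}$$

Put $\phi_j=\mu^{j-r}+\mu^{-1-j-r}$. Then $\phi_{j-1}+\phi_{j+1}=\tau\phi_j$, $\phi_{-1}=\phi_0$, and $\phi_r\ge1$. We show by induction on $q$ that

$$D_j^q\le(\phi_j+\theta^q)D_r^0,\qquad -1\le j\le r.$$

For $q=0$ this follows from (9) and (10). In the induction step, use (11) for $0\le j<r$, then (9) for $j=-1$, and $D_r^q\le D_r^0$ for $j=r$.

The increment $\mathbf D^{2r}$ spans $2^r$ steps, and $\theta^2<1/\tau<1/\mu$. Consequently,

$$2^rh\le D_0^{2r}\le3\mu^{-r}D_r^0,$$

that is, $D_r^0\ge gh$.

Take the first terms of the ordinary windows, followed by the last term of the last one. In this subsequence the coordinate $r$ grows by at least $gh$ at each step. The vertices $0,\dots,r-1$ are regular for it, because (10) supplies intermediate values in the original sequence. The vertices $-\ell,\dots,-1$ remain regular. After a translation by $r$, we see that there are at most $A(gh)$ ordinary windows.

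Thus $\lfloor A(h)/w\rfloor\le2A(gh)$, whence $A(h)+1\le2w(A(gh)+1)$. Since $A(h)=0$ for $h>L$, iteration gives

$$A(1)+1\le2w\,L^{\log(2w)/\log g}.$$

The exponent tends to $\gamma$ as $r\to\infty$. □

**Corollary 6.** *Let $\beta<1/2$ and $\varepsilon>0$. For any chain, any nonempty sets $S_j\subset Z_L$, any vertex $i$, and any $H>0$, the set*

$$\{c\in S_i:V_i(c)\le\min V_i+H^2\}$$

*can be covered by $O(L^{\gamma+\varepsilon})$ intervals of length $H$.*

*Proof.* Choose elements $c_0<\dots<c_K$ of this set greedily, so that $c_{t+1}-c_t\ge H$ and the intervals $[c_t,c_t+H)$ cover the set. The energy is submodular:

$$U(\mathbf x\wedge\mathbf y)+U(\mathbf x\vee\mathbf y)\le U(\mathbf x)+U(\mathbf y).$$

Hence there is a least vector $\mathbf x^t$ attaining $V_i(c_t)$ in (3). By the same inequality, $\mathbf x^t\wedge\mathbf x^{t+1}$ also attains $V_i(c_t)$, so $\mathbf x^t\le\mathbf x^{t+1}$. This is the usual monotonicity argument of [14].

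By (6), these vectors satisfy the stability condition at every vertex of the chain other than $i$. At $i$, replacing $c_t$ with $c_{t+1}$ lowers the energy by at most $H^2$. Thus (6) gives

$$(c_{t+1}-c_t)\big(2z_i(\mathbf x^t)-c_t-c_{t+1}\big)\le H^2 .$$

If $t+2\le K$, it follows that $2z_i(\mathbf x^t)\le c_t+c_{t+1}+H\le c_t+c_{t+2}$. Similarly $2z_i(\mathbf x^t)\ge c_t+c_{t-2}$ if $t\ge2$. So the terms with even $t$, extended to $\mathbb Z$, form a stable sequence, and Proposition 5 applies. □

**Theorem 7.** *Let $0<\beta<1/2$ be rational and let $\varepsilon>0$. For any sorted label set $\mathcal M\subset Z_L$, the classifier $\widehat{\mathbf m}$ on a chain can be evaluated exactly and deterministically in time $O(nL^{\gamma+\varepsilon})$.*

*Proof.* We first cut the chain into short segments. Let $\underline{\mathbf x}^0$ and $\overline{\mathbf x}^0$ be the constant vectors formed by the least and the greatest label. Let $\underline x_i^{q+1}$ be the least label nearest to $z_i(\underline{\mathbf x}^q)$, and let $\overline x_i^{q+1}$ be the greatest label nearest to $z_i(\overline{\mathbf x}^q)$. Both updates are monotone. By induction, the intervals $[\underline x_i^q,\overline x_i^q]$ are nested and contain the $i$th coordinate of every minimizer. Denote their lengths by $d_i^q$.

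If the interval at $i$ contains at least three labels after round $q+1$, the argument for (8) gives

$$d_i^{q+1}\le\theta(d_{i-1}^q+d_{i+1}^q).$$

Perform $R=O(\log L)$ rounds, where $(2\theta)^RL<1$. This takes time $O(n\log^2L)$. Mark the vertices whose final intervals contain at most two labels. If no vertex within distance $R$ of $i$ were marked, we would have $d_i^R\le(2\theta)^RL<1$, and $i$ would be marked after all.

The marked vertices therefore divide the chain into segments with at most $2R+2$ vertices. It suffices to minimize the energy of each segment for the at most four choices of labels at its marked ends. Dynamic programming over the marked vertices then combines the answers in time $O(n)$, counting each shared data term once.

Consider one such problem, with $s=O(\log L)$ vertices. The allowed set is $\mathcal M$ at an unmarked vertex and a single label at a marked one. A *cell* of size $h$ is an interval $[ah,(a+1)h)$ with $a\in\mathbb Z$. Start with the least power of two $h>L$ and the single active cell $[0,h)$ at each vertex. Repeat the following steps.

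1. Let $S_i$ consist of the least and the greatest allowed label of each active cell at $i$. Compute the values (3) for the segment.
2. If $h=1$, return a minimizer over $\prod S_i$.
3. Otherwise retain the cells containing some $c\in S_i$ with $V_i(c)\le\min V_i+sh^2$. Their halves that contain allowed labels become the active cells. Replace $h$ with $h/2$.

Fix a true minimizer $\mathbf x^*$ of the segment problem, and suppose that its coordinates lie in active cells. Round each $x_i^*$ independently to one of the extreme allowed labels of its cell, with mean $x_i^*$. Each variance is at most $h^2/4$, and the coefficient of $x_i^2$ in $U$ is less than $2$. Hence some outcome $\mathbf x$ satisfies

$$U(\mathbf x)\le U(\mathbf x^*)+sh^2\le\min V_i+sh^2.$$

All cells of $\mathbf x^*$ are therefore retained. By induction, the returned vector is optimal.

By Corollary 6 with $H=\sqrt s\,h$, only $O(\sqrt s\,L^{\gamma+\varepsilon})$ cells are retained at each vertex. Extreme labels are found by binary search, and there are $O(\log L)$ values of $h$. The total time is $O(nL^{\gamma+\varepsilon}\log^{O(1)}L)$. Since $\varepsilon$ is arbitrary, the theorem follows. □

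Theorems 3 and 7, together with the $O(nk)$ algorithm, give the exact exponent.

**Corollary 8.** *Let $0<\beta<1/2$ be rational, let $a,b>0$, and assume SETH. The infimum of the numbers $e$ such that $\widehat{\mathbf m}$ can be evaluated in time $O(n^e)$ on all chains with $k\le n^a$ and $L\le n^b$ equals*

$$1+\min\{a,\gamma b\}.$$

## 4. Applications

**Images.** Let the graph in (1) be the square lattice with the four-point neighborhood.

**Corollary 9.** *For every rational $\beta>0$, Theorem 3 holds for square lattices with $n$ vertices if $\mu$ and $\gamma$ in* (2) *are computed from $\tau=4+1/\beta$.*

*Proof.* Proposition 1 uses only that $\tau>2$ is rational. In Lemma 2, place the tests in alternate rows, away from the border, so that no two are adjacent. All other vertices are forced to the label $0$ by the same feature as before. Each test vertex has four neighbors, so the energy of a test is $\beta Q(\mathbf x-\mathbf y)+\text{const}$ with the new $\tau$. A square with $O(Ns+s^2)$ vertices holds $N$ tests, and the proof of Theorem 3 is otherwise unchanged. □

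We do not claim a matching algorithm for the lattice.

**The completely connected graph.** Now join every pair of vertices with weight $\beta/n$. Denote arithmetic means by bars, and define $\mathbf y$ by $f_i=y_i+\beta(y_i-\bar y)$. With $\mathbf u=\mathbf x-\mathbf y$, the energy equals, up to a constant,

$$\sum_iu_i^2+\beta\sum_i(u_i-\bar u)^2=(1+\beta)\min_{\zeta\in\mathbb R}\Big\{\frac n\beta\zeta^2+\sum_i(u_i-\zeta)^2\Big\}.$$

Classification thus amounts to minimizing

$$F(\zeta)=\frac n\beta\zeta^2+\sum_{i=1}^n\operatorname{dist}(\zeta,S_i)^2,\qquad S_i=\mathcal M-y_i. \tag{12}$$

Without its first term, this is the function that defines the one-dimensional Hausdorff RMS distance under translation [15]. It is piecewise quadratic with fewer than $nk$ breakpoints, so a sweep minimizes it in time $O(nk\log n)$. Under SETH this simple method is essentially optimal.

**Theorem 10.** *Let $\beta>0$ be rational, let $\alpha>0$, and assume SETH. There is $b$ such that, for every $\varepsilon>0$, no algorithm evaluates the classifier on the completely connected graph with weights $\beta/n$ in time $O(n^{1+\alpha-\varepsilon})$ for all instances with $k\le n^\alpha$ and $L\le n^b$.*

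*Proof.* We first construct sets $S_i$ for (12) and then obtain them from one label set.

For an integer $H\ge1$, let $J=\{-H,\dots,H\}$, let $J'=\{\pm\frac12,\dots,\pm(H-\frac12)\}$, and put $e=\operatorname{dist}(\zeta,J)$. Comparing slopes and values at $0$ gives

$$\sum_{a\in J'}|\zeta-a|=\zeta^2-e^2+H^2,\qquad\sum_{a\in J}|\zeta-a|=\zeta^2-e^2+e+H^2+H.$$

Given $w>0$ and an integer $d\ge0$, put $w'=w+2H+d(2H+1)$ and $G=w'/2-d/4$. Let the family $\mathcal S(w,H,d)$ consist of the sets $\{a\pm G\}$, $a\in J'$, and $d$ copies of each set $\{a\pm\frac14\}$, $a\in J$. Expanding the squares, we obtain

$$w\zeta^2+\sum_{S\in\mathcal S(w,H,d)}\operatorname{dist}(\zeta,S)^2=(w'-d)e^2+d\big(e-\tfrac14\big)^2+\text{const}. \tag{13}$$

Take a formula with $\nu$ variables and $d\le C\nu$ clauses, where $\nu$ is large. Put $r=\lfloor\alpha\nu/(1+\alpha)\rfloor$ and $p=\lceil\alpha\rceil$. We use $p+1$ levels. For $1\le q\le p$ let $H_q=\lceil2^{r/p}\rceil$ and $d_q=0$. Let $H_{p+1}\ge2^{\nu-r}$ and $d_{p+1}=d$. These numbers determine the total number $n$ of sets. Define

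$$\sigma_q=n^{2(p+1-q)},\qquad T_0=\{0\},\qquad T_q=T_{q-1}+\sigma_q\{-H_q,\dots,H_q\}.$$

Start with $w_0=n/\beta$. The sets of level $q$ are $T_{q-1}+\sigma_qS$ for $S\in\mathcal S(w_{q-1},H_q,d_q)$, and $w_q$ is the corresponding $w'$. All $w_q$ are of order $n$, and all points of the sets $S$ are $O(n)$.

Map $T_p$ onto the assignments of the first $r$ variables, and map the set $J$ of the last level onto the assignments of the others. Match the $d$ copies of $T_p+\{a\pm\frac14\}$ with the clauses. To each copy add the points $t+a$, $t\in T_p$, for which the assignment $(t,a)$ satisfies its clause.

Let $F_q$ consist of $w_0\zeta^2$ and the terms of levels at most $q$. Put $I_{-1}=\mathbb R$ and $I_q=\{\zeta:\operatorname{dist}(\zeta,T_q)\le\sigma_q/4\}$. These sets are nested. On $I_{q-1}$, only the points attached to the nearest element of $T_{q-1}$ matter at level $q$. Hence (13) gives, by induction,

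$$F_q(\zeta)=F_q(0)+w_q\operatorname{dist}(\zeta,T_q)^2,\qquad\zeta\in I_{q-1},\quad0\le q\le p.$$

On $I_{q-1}\setminus I_q$ we thus have $F\ge F_q(0)+w_q\sigma_q^2/16$, whereas

$$F(0)\le F_q(0)+O(n^3\sigma_{q+1}^2)=F_q(0)+O(\sigma_q^2/n).$$

So the minimum of $F$ is attained in $I_p$.

For $\zeta\in I_p$, let $t+a$ be a nearest point of $T_{p+1}$, and put $e=|\zeta-t-a|$. An added point affects $F$ only within distance $1/8$ of itself. By (13),

$$F(\zeta)=c+(w_{p+1}-d)e^2+\sum_{j=1}^d\psi_j,$$

where $c$ is a computable constant. Here $\psi_j=\min\{e^2,(e-\frac14)^2\}$ if $(t,a)$ satisfies clause $j$, and $\psi_j=(e-\frac14)^2$ otherwise. Thus $\min F=c$ exactly when the formula is satisfiable.

The $n$ sets are translates of at most $p+d+2$ blocks, each with $O(2^r)$ points. Let $Z=n^{O(p)}$ bound the moduli of all points and shifts. Form $\mathcal M$ by placing the blocks at different multiples of $nZ$. We can choose $y_i$ so that $\mathcal M-y_i$ consists of the $i$th set and of points of modulus at least $(n-2)Z$. With or without these far points, $F(0)\le nZ^2$, so every minimizer satisfies $|\zeta|\le\sqrt\beta Z$. The far points therefore do not change the minimum.

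Clearing a common denominator of order $n$ and shifting, we obtain integer features and labels with $L=n^{O(p)}$ and $k=O(\nu2^r)$. We can choose $H_{p+1}$ so that $n=2^{\nu/(1+\alpha)}\nu^{O(1)}$ and $k\le n^\alpha$. Any optimal labeling determines $\min F$, and the proof ends as that of Theorem 3. □
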